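# Extra Units Are Almost Free in the Repeated Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ rounds, a learner inspects $n$ independent values with unknown distributions on $[0,1]$ and accepts at most $k$ of them online. It sees nothing after its $k$-th acceptance. We show that the minimax regret against the optimal online policy is $\widetilde\Theta(\sqrt T+k)$ for all $n\ge 2k$. Thus, up to logarithmic factors, the number of units contributes only an additive cost, which is already unavoidable in the first round. The best previous bound was $\widetilde O(k\sqrt{nT})$. Our main tool is an analysis of empirical backward induction with unequal sample counts. It also shows that $\widetilde O(\varepsilon^{-2}+k/\varepsilon)$ samples yield an additively $\varepsilon$-optimal policy, although estimating the optimal value to that accuracy takes $\Omega(k/\varepsilon^2)$ samples.

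## 1 Introduction

In the repeated prophet inequality, a learner solves the same stopping problem many times without knowing the value distributions. Under *prefix feedback*, it observes only the boxes opened before it stops. Wang (2026) proved that regret $\widetilde O(\sqrt T)$ is achievable, so the number of boxes is nearly irrelevant to learning.

We give the learner $k$ units instead of one. Hu and Ghuge (2026) obtain regret $\widetilde O(k\sqrt{nT})$ for this problem. After Wang's theorem, one expects the factor $\sqrt n$ to be removable, while some power of $k$ looks necessary. A round now has up to $k$ acceptances, and its reward can have standard deviation of order $\sqrt k$. Indeed, $k$ unrelated two-box problems, each with its own unit, force regret of order $k\sqrt T$. This suggests a question about the effect of pooling the units:

> *When the $k$ units are interchangeable, must the coefficient of $\sqrt T$ in the regret grow polynomially with $k$?*

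It need not. We give a polynomial-time algorithm with regret $\widetilde O(\sqrt T+k)$ for arbitrary independent distributions, and a lower bound of $\Omega(\sqrt T+k)$. We assume no density bound, gap or nondegeneracy. Once $T\ge k^2$, allocating $k$ units has the same minimax regret as allocating one, up to logarithmic factors.

**The challenge.** Wang's analysis certifies a policy by estimating its value to within $\varepsilon$. With $k$ units this takes order $k/\varepsilon^2$ samples, even for $k$ Bernoulli boxes that should all be accepted. That route leads to $\sqrt{kT}$ at best. We must show that almost all the estimation error is common to the learned and optimal policies, and so cancels. The learned policy depends on the samples, and it may leave and rejoin the optimal trajectory many times. Each departure is a new opportunity to fit noise.

**Our approach.** We run both policies on the same values and follow the marginal prices of their remaining units. When much randomness remains, adjacent prices are close. A departure that costs little can occur only near a tie, and each such departure uses up part of a budget set by these small price gaps. As a result, departures by one unit fit only a polylogarithmic amount of noise in total. Larger departures are charged to the policy's own suboptimality by chaining. The resulting guarantee depends on the inverse sample count at the stopping box. We improve these counts phase by phase, using reach bonuses and a binary search that never compares estimated values.

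## 2 Related Work

**Multi-unit selection with known distributions.** Competitive ratios for $k$ units were studied by Hajiaghayi et al. (2007) and Alaei (2014). Our benchmark is the optimal online policy, whose price recursion goes back to Derman et al. (1972). The martingale behavior of optimal prices is known in revenue management (Akan and Ata, 2009). We use a version for pairs of policies.

**Learning the optimal policy.** For one unit, Guo et al. (2021) need $\widetilde O(n/\varepsilon^2)$ samples, and Jin et al. (2024) remove $n$ by exposing the samples backward. Regret bounds polynomial in $n$ were given by Gatmiry et al. (2024), Agarwal et al. (2024) and Liu et al. (2025), before Wang (2026) made the dependence logarithmic. For $k$ units, the framework of Agarwal et al. gives $\widetilde O(kn\sqrt T)$, which Hu and Ghuge (2026) improve to $\widetilde O(k\sqrt{nT})$. Zhuo et al. (2026) study the weaker reward-only feedback.

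From Wang we take reach bonuses, dyadic sample profiles and the inverse-count cost $C(\pi)$. The backward martingales follow Jin et al. and Wang. Our chaining step is a discrete relative of nonlinear Young integration (Catellier and Gubinelli, 2016).

## 3 Problem Setting and Main Guarantee

Fix $1\le k\le n$. Each round draws fresh independent values $X_i\sim D_i$ in $[0,1]$, for $i=1,\dots,n$. A policy sees them in order, accepts or rejects each irrevocably, and earns the sum of the accepted values. The round ends at the $k$-th acceptance or after box $n$, and only inspected values are observed.

Let $S_\pi$ be the last box inspected by $\pi$, and let $q_j^\pi=\mathbb P(S_\pi\ge j)$, so $q^\pi_{n+1}=0$. Write $V(\pi)$ for the expected reward and $\Delta(\pi)=\sup_{\pi'}V(\pi')-V(\pi)$ for the gap. A learner playing $\pi_t$ in round $t$ has regret $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\Delta(\pi_t)$.

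**Theorem 3.1 (Main guarantee).** *Algorithm 2 runs in polynomial time and satisfies*
$$\mathrm{Reg}_T\le(\sqrt T+k)\,\log^{O(1)}(4nT),$$
*with an absolute exponent. If $n\ge2k$, every learner has regret at least $\max\{\sqrt T/32,\;k/4\}$ on some instance, even if all values are revealed after each round.*

The upper bound is proved in Section 7 and the lower bound in Appendix B.

## 4 The Algorithm

Let $P_i$ denote expectation over $x\sim D_i$, and let $\operatorname{med}$ denote the median of three numbers. Let $V_i(c)$ be the optimal reward after step $i$ with $c$ units. The *price* of unit $c\ge1$ is $p_i(c)=V_i(c)-V_i(c-1)$, and we put $p_i(c)=2$ for $c\le0$. The Bellman equation $V_{i-1}(c)=V_i(c)+P_i(x-p_i(c))^+$ gives
$$p_{i-1}(c)=P_i f_i(c;x),\qquad f_i(c;x)=\operatorname{med}\big(p_i(c),x,p_i(c-1)\big),\tag{4.1}$$
with $p_n(c)=0$ for $c\ge1$. By induction, prices are nonincreasing in $c$ and interlace:
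$$p_i(c)\le p_{i-1}(c)\le p_i(c-1).\tag{4.2}$$
With $c$ units left, the optimal policy $\pi^\star$ accepts box $i$ when $X_i>p_i(c)$.

The *bonus problem* $(j,z)$, for $z\in[0,1]$, has objective $V(\pi)+zq_j^\pi$. We model it by inserting a step, the *gate*, just before box $j$. Nothing can be accepted at the gate, and $z$ is paid there if a unit remains. At the gate, (4.1) is replaced by $p_{i-1}(c)=p_i(c)+z\mathbf 1\{c=1\}$. Prices remain nonincreasing in $c$ and lie in $[0,2]$.

For box $i$ we retain the first $m_i$ observations, where $m_i$ is the largest power of two not exceeding their number. The *profile* $(m_1,\dots,m_n)$ is nonincreasing. Replacing $P_i$ by the empirical mean $\widehat P_i$ gives values $\widehat V_i$, prices $\widehat p_i$ and the *empirical policy* $\widehat\pi$. Define
$$C(\pi)=\mathbb E[1/m_{S_\pi}].$$

Let $A$ be a sufficiently large absolute constant, and set
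$$L=\lceil A\log^2(4nT)\rceil,\qquad\theta=L^A(k+\sqrt T),\qquad\kappa=\frac1{8L},\qquad\rho=1+2\kappa.$$
Let $M$ be the smallest power of two that is at least $336L^2\theta$. A phase at scale $\varepsilon$ has two ingredients.

- **Explorers.** For $z\le1/2$, the policy $\sigma_{j,z}$ draws $h\in\{0,\dots,L-1\}$ with probability proportional to $2^{-h}$. It then follows the empirical policy of the bonus problem $(j,\rho^hz)$. Note that $\rho^Lz\le2z\le1$.
- **Trials.** Trial $(j,z)$ plays $\sigma_{j,z}$ for at most $M/\varepsilon$ rounds. It stops and *succeeds* as soon as $M/z$ of these rounds have reached box $j$. Otherwise it *fails*.

**Algorithm 1: One phase at scale $\varepsilon$.**

1. Compute all explorers from the samples retained so far, and freeze them.
2. For each $z\in\{\varepsilon,2\varepsilon,\dots,1/2\}$:
   - Set $\mathrm{lo}=0$ and $\mathrm{hi}=n+1$.
   - While $\mathrm{hi}-\mathrm{lo}>1$, run trial $(j,z)$ with $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Set $\mathrm{lo}=j$ on success and $\mathrm{hi}=j$ on failure.

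**Algorithm 2: Full schedule** (halted when $T$ rounds have been played).

1. Reject everything in round 1.
2. For $m=1,2,4,\dots,M/2$, compute $\widehat\pi$ from the $m$ complete samples. Play it for $m$ rounds, but never spend the last unit.
3. Set $\varepsilon=1/2$. While $\varepsilon\ge4/\sqrt T$, run Algorithm 1 and halve $\varepsilon$.
4. Compute $\widehat\pi$ and play it in all remaining rounds.

We call the empirical policy of the original problem or of a bonus problem *accurate* if, with $\Delta$ denoting gaps in that problem,
$$\Delta(\widehat\pi)\le\Gamma+L^A/\theta,\qquad\text{where}\quad\Gamma=\sup_\pi\{\theta C(\pi)-\Delta(\pi)\}.\tag{4.3}$$
Sections 5 and 6 show that accuracy holds with high probability. The phases maintain the following invariant.

**Definition 4.1 (Coverage).** A profile has *coverage at scale $\varepsilon$* if $\theta C(\pi)\le\kappa(\varepsilon+\Delta(\pi))$ for every policy $\pi$, with gaps taken in the original problem.

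**Proposition 4.2 (Coverage propagates).** *Suppose a phase starts with coverage at its scale $\varepsilon$, and all components of its explorers are accurate. Given this history, the phase has expected regret at most $3L^2M$. The probability that it finishes without coverage at scale $\varepsilon/2$ is at most $L^2e^{-M/2}$.*

We prove this in Section 7.

## 5 Three Structural Lemmas

In Sections 5 and 6 and Appendix A, fix a profile and a problem, with or without a bonus. Let $n$ count all steps, including the gate. Take any $N\ge\max\{n,m_1,2\}$ and any $L\ge A\log N$. We write $x\lesssim y$ if $x\le L^by$ for an absolute constant $b$ independent of $A$. A *block* is a maximal run of boxes with equal sample counts that is not interrupted by the gate. There are at most $L$ blocks.

This section involves no samples. We run policies on one realization $X_1,\dots,X_n$, and write $\mathbb E_i$ and $\operatorname{Var}_i$ for conditioning on its first $i$ steps. We abbreviate $f_i(c;X_i)$ to $f_i(c)$.

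For a policy $\pi$, let $a_i\in\{0,1\}$ be its action, $\bar a_i=\mathbb E_{i-1}a_i$, and $c_i=c_{i-1}-a_i$ its remaining units. Its *loss* at box $i$ is
$$\ell_i=(X_i-p_i(c_{i-1}))^+-a_i\,(X_i-p_i(c_{i-1}))\in[0,2],$$
and its loss at the gate is zero. Telescoping the Bellman equation gives $\Delta(\pi)=\mathbb E\sum_i\ell_i$. Checking the two actions shows that, at every box,
$$p_i(c_i)\ge f_i(c_{i-1})-\ell_i,\qquad p_i(c_i+1)\le f_i(c_{i-1}+1)+\ell_i.\tag{5.1}$$
Since $\mathbb E_{i-1}e^{-a_i}\le e^{-\bar a_i/2}$, from any starting state with at most $k$ units we also have
$$\mathbb E\exp\Big(\tfrac12\sum_i\bar a_i\Big)\le e^k.\tag{5.2}$$

From now on, $a_i$ and $c_i$ refer to $\pi^\star$. By (4.1) and (5.1), both $p_i(c_i)$ and $2-p_i(c_i+1)$ are $[0,2]$-valued submartingales within a block.

Fix a block $B=(t,t']$. Put $s_i=\bar a_i(1-\bar a_i)$ and
$$g_i(c)=p_i(c)-p_i(c+1),\qquad w_i(c)=\log\mathbb E\exp\Big(\tfrac14\sum_{i<j\le t'}s_j\Big),$$
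where $\pi^\star$ is started with $c$ units after step $i$. The quantity $w_i(c)$ measures the randomness left in the block.

**Lemma 5.1 (Randomness keeps prices close).** *If $t\le i\le t'$, $c,c'\ge0$ and $|c-c'|\le2$, then $g_i(c)^2\,w_i(c')\le27$.*

*Proof.* Run $\pi^\star$ from $c$ and from $c'$ on independent values, marking the second run with primes. Let $d_j$ be the distance between their states.

If $d_{j-1}>0$, the run with more units is at least as likely to accept. So $d_j-d_{j-1}$ has conditional mean $-|\bar a_j-\bar a'_j|\le s_j-s'_j$. A centered variable $Y$ with $|Y|\le1$ satisfies $\mathbb Ee^{Y/2}\le e^{\operatorname{Var}(Y)/4}$. Hence
$$\mathbb E_{j-1}e^{(d_j-d_{j-1})/2}\le e^{3s_j/4-s'_j/4}.$$
If $d_{j-1}=0$, then $s_j=s_j'$ and the left side equals $1+2s_j(\sqrt e-1)$. In both cases it is at most $e^{2s_j-s'_j/4}$.

Let $v=\sum_js_j$, $v'=\sum_js'_j$ and $w=w_i(c')$. The resulting supermartingale gives $\mathbb Ee^{v'/4-2v}\le e$. By independence, $\mathbb Ee^{-2v}\le e^{1-w}$, and so
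$$\mathbb P(v\le y)\le e^{2y+1-w}.\tag{5.3}$$

Along the first run, $g_j=g_j(c_j)$ is a submartingale. Given the past, it equals $g_j(c_{j-1}-1)$ or $g_j(c_{j-1})$, so $g_{j-1}$ is at most the larger of these. Therefore
$$s_jg_{j-1}^2\le\operatorname{Var}_{j-1}p_j(c_j)+\operatorname{Var}_{j-1}p_j(c_j+1).$$
The conditional variances of a $[0,2]$-valued submartingale have expected sum at most $4$. Thus $\mathbb E\sum_js_jg_{j-1}^2\le8$.

Let $\tau_y$ be the first $j\ge i$ with $s_{i+1}+\dots+s_{j+1}>y$, or $t'$ if there is none. This is a stopping time because $s$ is predictable, so $\mathbb Eg_{\tau_y}^2\ge g_i(c)^2$. Using (5.3),
$$8\ge\int_0^{w/2}\mathbb E\big[g_{\tau_y}^2\mathbf 1\{v>y\}\big]\,dy\ge\frac w2g_i(c)^2-4\int_0^{w/2}e^{2y+1-w}\,dy\ge\frac w2g_i(c)^2-2e.\qquad\square$$

Now run any deterministic policy $\pi'$ on the same values as $\pi^\star$. Write $a'_i$, $c'_i$ and $\ell_i$ for its actions, states and losses. Put $u_i=\min(c_i,c'_i)$, $U_i=\max(c_i,c'_i)$, and
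$$Z_i=\big(p_i(u_i+1)-p_i(U_i)\big)^+,\qquad\widetilde Z_i=\big(f_i(u_{i-1}+1)-f_i(U_{i-1})\big)^+.$$
At the gate, let $\widetilde Z_i=Z_{i-1}$. The *spread* $Z_i$ vanishes unless the states differ by at least two. We write $\operatorname{osc}_IZ=\max_IZ-\min_IZ$.

**Lemma 5.2 (Loss pays for the spread).**

1. $\mathbb E\sum_i(\widetilde Z_i-Z_{i-1})^2\le4\Delta(\pi')$.
2. *For any fixed family of disjoint time intervals, $\mathbb E\sum_I(\operatorname{osc}_IZ)^2=O(\Delta(\pi'))$. In particular, $\mathbb E\max_iZ_i^2=O(\Delta(\pi'))$.*
3. *The total variation of $Z$ within a block is $O(k)$.*

*Proof.* The sign of $f_i(u_{i-1}+1)-f_i(U_{i-1})$ is determined by the states, so $\mathbb E_{i-1}\widetilde Z_i=Z_{i-1}$. Also
$$Z_i=\max\{0,\;p_i(c_i+1)-p_i(c'_i),\;p_i(c'_i+1)-p_i(c_i)\}.$$
Hence (5.1) gives $Z_i=\widetilde Z_i+\ell_i-\omega_i$ for some $\omega_i\ge0$. This also holds at the gate, where only the price of unit 1 changes, and it falls. Since $Z_0=Z_n=0$, we get $\mathbb E\sum_i\omega_i=\Delta(\pi')$. Therefore
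$$\mathbb E\sum_i(\widetilde Z_i-Z_{i-1})^2=\mathbb E\sum_i(\widetilde Z_i^2-Z_i^2)\le4\,\mathbb E\sum_i\omega_i=4\Delta(\pi').$$

Let $Y$ be the martingale with increments $\widetilde Z_i-Z_{i-1}$. As $\operatorname{osc}_IZ\le2$,
$$(\operatorname{osc}_IZ)^2\le2(\operatorname{osc}_IY)^2+4\sum_{i\in I}(\ell_i+\omega_i).$$
Doob's $L^2$ inequality and part 1 give part 2.

For part 3, the pair of states changes at most $2k$ times. Between changes, $Z$ is zero or, by (4.2), a difference of two monotone sequences in $[0,2]$. $\square$

It remains to treat the first unit of separation. An *excursion* is a maximal interval of boxes $i\in B$ with $c'_{i-1}\ne c_{i-1}$. There are at most $2k$ excursions, and the sign of $c'_{i-1}-c_{i-1}$ is constant on each. Let $j_i=c_{i-1}+1$ if this sign is positive, and $j_i=c_{i-1}$ if it is negative. Put $\nu_i=\operatorname{Var}_{i-1}f_i(j_i)$. Let $r_B$ be the probability that at least one of the two policies reaches $B$.

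**Lemma 5.3 (Excursions collect little noise).** *Summing over the excursions in $B$,*
$$\mathbb E\sum_I\Big(\sum_{i\in I}\nu_i\Big)^{1/2}\lesssim r_B+\sqrt{k\,r_B\,\Delta(\pi')}.$$

*Proof.* **Reduction to distance one.** Define $c''=c+\operatorname{sgn}(c'-c)$ and $c'''=c+c'-c''$. Both lie between $c$ and $c'$, and at each box their actions are $a_i,a_i'$ in some order. So they are the state sequences of two feasible policies, which together collect the same values as $\pi^\star$ and $\pi'$. They collect at least the same bonus, because $\mathbf 1\{c\ge1\}$ is concave on the nonnegative integers. The losses $\ell''_i$ of $c''$ therefore satisfy $\mathbb E\sum_i\ell_i''\le\Delta(\pi')$.

Condition on the first $t$ steps, and let $\Lambda=\mathbb E_t\sum_{i\in B}\ell_i''$. We show that the conditional expectation of the sum in the lemma is $\lesssim1+\sqrt{k\Lambda}$. The sum is zero if neither policy reaches $B$, so the lemma then follows from Cauchy–Schwarz.

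By (5.1), $\operatorname{Var}_{i-1}f_i(c_{i-1})\le\mathbb E_{i-1}p_i(c_i)^2-p_{i-1}(c_{i-1})^2$. The analogous bound holds for $f_i(c_{i-1}+1)$, using $2-p_i(c_i+1)$. Thus $\mathbb E\sum_i\nu_i\le8$, and Cauchy–Schwarz bounds the conditional expectation by $4\sqrt k$. We may therefore assume $\Lambda\le1$.

**A potential.** Define
$$H_i=p_i(\min(c_i,c_i''))-p_i(\max(c_i,c_i'')+1),$$
$$\widetilde H_i=f_i(\min(c_{i-1},c''_{i-1}))-f_i(\max(c_{i-1},c''_{i-1})+1).$$
Then $\mathbb E_{i-1}\widetilde H_i=H_{i-1}$, and (5.1) gives $\gamma_i:=H_i-\widetilde H_i\ge-\ell_i''$. If the two states separate at box $i$, then $\widetilde H_i\le|X_i-p_i(c_{i-1})|=\ell_i''$. At such a box,
$$H_i\le\ell_i''+\gamma_i^+.\tag{5.4}$$

During an excursion the two states are $j_i-1$ and $j_i$. The gap $g=p_i(j_i-1)-p_i(j_i)$ is at most $H_{i-1}$ by (4.2). If the two policies act alike, then $|f_i(j_i)-p_i(j_i)-a_ig|\le\ell''_i$. Otherwise they merge, and this quantity is at most $g$. With $\eta_i$ the conditional probability of merging,
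$$\nu_i\le2H_{i-1}^2(s_i+\eta_i)+4\,\mathbb E_{i-1}\ell_i''.\tag{5.5}$$

**Epochs.** For $0\le h\le h_0=\lceil\log_4k\rceil$, let $\tau_h$ be the first $i\ge t$ with $w_i(c_i)\le4^h$, and let $\tau_{-1}=t'$. By (5.2), $\tau_{h_0}=t$. Epoch $h$ is the interval $(\tau_h,\tau_{h-1}]$. Cut the excursions at epoch boundaries. There are at most $L$ epochs, so it suffices to bound the pieces $I$ in one epoch.

Every box $i$ of epoch $h$ has
$$H_{i-1},\,H_i=O(2^{-h}).\tag{5.6}$$
This is trivial for $h=0$. For $h\ge1$, the state $c=c_{i-1}$ satisfies
$$4^{h-1}<w_{i-1}(c)\le\tfrac1{16}+\max\{w_i(c),w_i(c-1)\}.$$
Each of $H_{i-1}$ and $H_i$ is a sum of at most two gaps at states in $[c-2,c+1]$, so Lemma 5.1 gives (5.6).

By Markov's inequality, the sum of $s_i$ over the epoch exceeds $4(4^h+L)$ with probability at most $e^{-L}$. The sum of $\eta_i$ over a given piece exceeds $L+1$ with probability at most $e^{-L}$, because $\exp(\sum\eta_i)\mathbf 1\{\text{no merge yet}\}$ is a supermartingale. The sum in the lemma never exceeds $n$, so these events contribute at most $1$. By (5.5) and Cauchy–Schwarz,
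$$\mathbb E\sum_I\Big(\sum_{i\in I}\nu_i\Big)^{1/2}\lesssim1+\sqrt{k\Lambda}+2^h\,\mathbb E\sum_I\max_{i\in I}H_{i-1}.\tag{5.7}$$

**Counting high excursions.** Optional stopping and (5.6) give $\mathbb E\sum\gamma_i\le O(2^{-h})$ over the epoch. Hence $\mathbb E\sum\gamma_i^+\le O(2^{-h})+\Lambda$.

Fix $y>0$. In each piece, stop $H$ when it first reaches $y$ or the piece ends. The stopped value is the starting value, plus martingale increments, plus terms $\gamma_i$. The starting value is bounded by (5.6) if the piece begins with the epoch, and by (5.4) otherwise. Different pieces use different indices $i$, and the martingale increments are selected predictably. Summing over pieces,
$$y\;\mathbb E\,\#\Big\{I:\max_{i\in I}H_{i-1}\ge y\Big\}\le O(2^{-h})+2\Lambda.$$
Divide by $y$ and integrate over $[N^{-2},2]$, bounding the count by $2k$ for smaller $y$. This gives
$$\mathbb E\sum_I\max_{i\in I}H_{i-1}\lesssim2^{-h}+\Lambda.$$
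Since $2^h\le2\sqrt k$ and $\Lambda\le1$, the right side of (5.7) is $\lesssim1+\sqrt{k\Lambda}$. $\square$

## 6 Concentration Bound

### 6.1 Notation and tools

Box $i$ now has $m_i$ independent samples, and we write $\xi_i=\widehat P_i-P_i$. The realization $X$ from Section 5 is an independent test sequence. Expectations in this section are over $X$, with the samples fixed.

For $c\ge1$, let $\Gamma_i(c)$ be the supremum of $\mathbb E[\theta/m_S-\sum_{j>i}\ell_j]$ over policies started with $c$ units after step $i$. Put $\Gamma_i(0)=0$. Switching to such a continuation at a stopping time $\tau$ shows that any policy $\pi$, with states $c^\pi$, satisfies
$$\mathbb E\,\Gamma_\tau(c^\pi_\tau)\le\Gamma+\Delta(\pi).\tag{6.1}$$
Appendix A proves the following bound on the price errors $e_i(c)=\widehat p_i(c)-p_i(c)$.

**Lemma 6.1 (Price errors).** *With probability at least $1-e^{-L/2}$, for all $i$ and all $0\le c\le k$,*
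$$e_i(c)^2\lesssim\Gamma_i(c)/\theta+1/\theta^2.$$

We also use Freedman's inequality (Freedman, 1975). If a martingale $Y$ starts at zero, has increments bounded by $\beta$ and has predictable variance $Q$, then
$$\mathbb P\big(|Y|>\sqrt{2vL}+\beta L,\ Q\le v\big)\le2e^{-L}.$$

Let $I$ be a fixed interval in a block with sample count $m$. Suppose each function $\varphi_i$ has range of length at most a fixed $\delta$, and depends only on $X$ and the samples of later boxes. Condition on $X$, expose the samples backward, and apply Freedman's inequality at the $O(\log N)$ dyadic values of $v$ between $\delta^2/m^2$ and $2n\delta^2/m$. Except with probability $O(\log N)e^{-L}$,
$$\Big|\sum_{i\in I}\xi_i\varphi_i\Big|\lesssim\Big(\frac1m\sum_{i\in I}\operatorname{Var}_{D_i}\varphi_i\Big)^{1/2}+\frac\delta m.\tag{6.2}$$

### 6.2 Accuracy of the empirical policy

**Theorem 6.2 (Policy accuracy).** *For a fixed profile and any $\theta\ge L^Ak$, inequality (4.3) holds with probability at least $1-e^{-L/4}$.*

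With $m$ complete samples, $\Gamma=\theta/m$. Taking $\theta=L^A(k+2/\varepsilon)$ and $m\ge2\theta/\varepsilon$ gives the sample bound $\widetilde O(\varepsilon^{-2}+k/\varepsilon)$ stated in the abstract.

*Proof.* Use the notation of Section 5 with $\pi'=\widehat\pi$. Let $\widehat\ell_i$ be the loss of $\pi^\star$ computed with the empirical prices. Telescoping the empirical Bellman equation along each policy and subtracting gives
$$G:=\Delta(\widehat\pi)+\mathbb E\sum_i\widehat\ell_i=\mathbb E\sum_i\xi_i\Big[(x-\widehat p_i(c'_{i-1}))^+-(x-\widehat p_i(c_{i-1}))^+\Big].\tag{6.3}$$
Put $R=\Gamma+G+1/\theta$ and $C=C(\widehat\pi)+C(\pi^\star)$. Then $1/N\le C\le2R/\theta$, and a block $B$ with count $m$ has $r_B/m\le C$. We will prove
$$G\lesssim\sqrt C+\sqrt{kCR}+kC.\tag{6.4}$$
It suffices to bound the contribution of one block.

We apply (6.2) to functions indexed by an interval together with a state, a pair of states, a sign or two grid points. Some also depend on the trajectory of $\pi^\star$, which is determined by $X$. There are $N^{O(1)}$ such choices. By a union bound and Markov's inequality, with probability $1-e^{-L/2}$ over the samples, all these bounds hold outside a set of test sequences of probability $e^{-L/4}$. That set contributes at most $1/N\le C$ to (6.3). Fix such samples, for which Lemma 6.1 also holds.

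One consequence is used twice. Suppose $\varphi_i$ is chosen according to the pair $(c_{i-1},c'_{i-1})$, has range of length $O(1)$, and vanishes when both states are zero. Split the block into at most $2k+1$ intervals on which the pair is constant. Then (6.2) and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_{i\in B}\xi_i\varphi_i\Big|\lesssim\Big(kC\;\mathbb E\sum_i\operatorname{Var}_{D_i}\varphi_i\Big)^{1/2}+kC.\tag{6.5}$$

**Step 1: Passing to true prices.** Along $\widehat\pi$, let $\varphi_i=(x-\widehat p_i(c'_{i-1}))^+-(x-p_i(c'_{i-1}))^+$. Then $\varphi_i(X_i)=-a_i'e_i(c'_{i-1})-\ell_i$. A rejection leaves the state unchanged, so
$$\operatorname{Var}_{D_i}\varphi_i\le2\bar a_i'(1-\bar a_i')\,e_i(c'_{i-1})^2+4\,\mathbb E_{i-1}\ell_i\le\mathbb E_{i-1}\big[2\bar a_i'\,e_i(c_i')^2+4\ell_i\big].$$
Let $\tau_y$ be the first $i$ with $\bar a_1'+\dots+\bar a_i'>y$, or $n$ if there is none. By (5.2), Lemma 6.1 and (6.1),
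$$\mathbb E\sum_i\bar a_i'\,e_i(c_i')^2\le\int_0^{2k+2L}\mathbb E\,e_{\tau_y}(c'_{\tau_y})^2\,dy+8e^{-L}\lesssim\frac{kR}\theta+\frac1N\lesssim R.$$
The same argument applies along $\pi^\star$, where the corresponding difference is $-a_ie_i(c_{i-1})+\widehat\ell_i$. By (6.5), replacing $\widehat p$ by $p$ in (6.3) costs $\lesssim\sqrt{kCR}+kC$.

**Step 2: A decomposition.** Consider a box $i$ with $u=u_{i-1}<U=U_{i-1}$. Its term is now
$$\operatorname{sgn}(c'_{i-1}-c_{i-1})\;\xi_i\operatorname{med}(p_i(U),x,p_i(u)).$$
Let $\mu(j)=f_i(j;x)-p_{i-1}(j)$. By (4.2),
$$\operatorname{med}(p_i(U),x,p_i(u))=\operatorname{med}\big(p_{i-1}(U),x,p_{i-1}(u+1)\big)+\mu(u+1)^+-\mu(U)^-.$$
Since $j_i\in\{u+1,U\}$, we can write
$$\mu(u+1)^+-\mu(U)^-=\mu(j_i)+\psi_i,\qquad|\psi_i|\le|\mu(u+1)-\mu(U)|.$$
The function $\psi_i$ depends only on the pair of states, and $|\psi_i(X_i)|\le|\widetilde Z_i-Z_{i-1}|$. By Lemma 5.2(1) and (6.5), it contributes $\lesssim\sqrt{kCR}+kC$.

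**Step 3: The first unit of separation.** Throughout an excursion, $\mu(j_i)$ is either $\mu(c_{i-1})$ or $\mu(c_{i-1}+1)$. Both sequences are determined by $X$. Apply (6.2) to each excursion and then use Lemma 5.3. The contribution is
$$\lesssim\frac{r_B+\sqrt{k\,r_B\,\Delta(\widehat\pi)}}{\sqrt m}+\frac{k\,r_B}m\le\sqrt C+\sqrt{kCR}+kC.$$

**Step 4: The spread.** First consider the boxes with $c'_{i-1}>c_{i-1}$. Put $y_i=p_{i-1}(c_{i-1}+1)$ and $\zeta_i=Z_{i-1}\mathbf 1\{c'_{i-1}>c_{i-1}\}$. We must bound
$$\sum_{i\in B}\xi_i\operatorname{med}(y_i-\zeta_i,x,y_i).$$
The curve $y$ is determined by $X$. The oscillations of $\zeta_i$ are at most those of $Z_{i-1}$, because the states must meet before their order changes. Round each $\zeta_i$ down to a multiple of $N^{-2}$, at a total cost of at most $1/N$.

Halve $B$ repeatedly to obtain $O(\log N)$ nested partitions, ending in singletons. For an interval $I$ in this tree, let $\zeta_I=\min_{i\in I}\zeta_i$. Let $\zeta_I^{\rm par}$ be the corresponding value for its parent, or zero at the root, and put $\delta_I=\zeta_I-\zeta_I^{\rm par}$. Up to an additive constant, the function at box $i$ is the sum over $I\ni i$ of
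$$\varphi_{i,I}(x)=\operatorname{med}\big(y_i-\zeta_I,\;x,\;y_i-\zeta_I^{\rm par}\big)-(y_i-\zeta_I)\in[0,\delta_I].$$
Given $X$, these functions are specified by two grid points, so (6.2) applies.

If $\delta_I>0$, then $y_i-\zeta_I\ge p_i(U_{i-1})$. When both policies reject, this gives $\varphi_{i,I}(X_i)\le\ell_i$. Hence
$$\varphi_{i,I}(X_i)^2\le\delta_I^2(a_i+a_i')+\delta_I\ell_i.$$
Sum (6.2) over one partition and use Cauchy–Schwarz. The result is
$$\lesssim\Big(\frac1m\sum_I\delta_I^2\sum_{i\in B}(\bar a_i+\bar a_i')\Big)^{1/2}+\Big(\frac1m\sum_I\delta_I\sum_{i\in B}\mathbb E_{i-1}\ell_i\Big)^{1/2}+\frac1m\sum_I\delta_I.$$

Each $\delta_I$ is at most $N^{-2}$ plus the oscillation of $Z_{i-1}$ over the parent interval. At the root it is at most $\max_{i\in B}Z_{i-1}$. It vanishes if neither policy reaches $B$. Lemma 5.2 therefore gives
$$\mathbb E\sum_I\delta_I^2\lesssim R,\qquad\mathbb E\sum_I\delta_I\lesssim k\,r_B.$$
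Also $\mathbb E\sum_{i\in B}(\bar a_i+\bar a_i')\le2k\,r_B$. By Cauchy–Schwarz again, the expected contribution is $\lesssim\sqrt{kCR}+kC$.

The boxes with $c'_{i-1}<c_{i-1}$ are handled in the same way. Take $y_i=p_{i-1}(c_{i-1})$, $\zeta_i=Z_{i-1}\mathbf 1\{c'_{i-1}<c_{i-1}\}$ and the intervals $[y_i,y_i+\zeta_i]$, which also lie above $p_i(U_{i-1})$. This proves (6.4).

**Step 5: Solving the inequality.** Substituting $C\le2R/\theta$ into (6.4) gives
$$G\le L^b\Big(\sqrt{R/\theta}+\sqrt{k/\theta}\,R\Big)$$
for an absolute constant $b$. If $A\ge2b+4$, the right side is at most $R/2+L^{2b}/\theta$. Recalling that $R=\Gamma+G+1/\theta$, we obtain $\Delta(\widehat\pi)\le G\le\Gamma+L^A/\theta$. $\square$

## 7 Phase Closure and Final Regret

We return to the parameters of Section 4, with $\Delta$ denoting gaps in the original problem.

*Proof of Proposition 4.2.* Define
$$W_j(z)=\sup_\pi\{zq_j^\pi-\Delta(\pi)\}\in[0,z].$$
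The gap of $\pi$ in the bonus problem $(j,z)$ is $W_j(z)-zq_j^\pi+\Delta(\pi)$. We have the identity
$$zq-(1-\kappa)\Delta=(\tfrac12-\kappa)(zq-\Delta)+\tfrac12(\rho zq-\Delta).$$
Together with coverage, it shows that the bonus problem has $\Gamma\le\kappa\varepsilon+\frac12W_j(\rho z)$. An accurate empirical policy $\widehat\pi$ for that problem thus satisfies
$$zq_j^{\widehat\pi}-\Delta(\widehat\pi)\ge W_j(z)-\tfrac12W_j(\rho z)-\kappa\varepsilon-T^{-1/2}.$$

Apply this with bonus $\rho^hz\le2z$, multiply by $2^{-h}$, and sum over $h<L$. The terms involving $W_j$ telescope to at least $W_j(z)-2^{-L}$. The weights sum to a number in $[1,2]$, and $\varepsilon\ge4/\sqrt T$. Hence the explorer $\sigma=\sigma_{j,z}$ satisfies
$$2zq_j^\sigma-\Delta(\sigma)\ge\tfrac12W_j(z)-\varepsilon.\tag{7.1}$$

In particular, $\Delta(\sigma)\le2zq_j^\sigma+\varepsilon$. A trial lasts at most $M/\varepsilon$ rounds and reaches box $j$ at most $M/z$ times. By Wald's identity, its expected regret is at most $3M$. A phase has at most $L^2$ trials, which proves the regret claim.

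If $W_j(z)>10\varepsilon$, then (7.1) gives $q_j^\sigma\ge2\varepsilon/z$. By a Chernoff bound, such a trial fails with probability at most $e^{-M/2}$. Suppose none of them fails, and let $j_z$ be the final value of $\mathrm{hi}$ in the search for $z$. Then the new profile has $m_i\ge M/z$ for all $i<j_z$. Moreover, every policy satisfies
$$zq_{j_z}^\pi\le10\varepsilon+\Delta(\pi),$$
since either $j_z=n+1$ or trial $(j_z,z)$ failed.

All counts are at least $M$ after step 2 of Algorithm 2. Considering the largest $z$ with $S\ge j_z$, if there is one, gives
$$\frac M{m_S}\le\varepsilon+\sum_z2z\,\mathbf 1\{S\ge j_z\}.$$
Taking expectations,
$$M\,C(\pi)\le\varepsilon+2L\big(10\varepsilon+\Delta(\pi)\big)\le42L\big(\varepsilon/2+\Delta(\pi)\big).$$
Since $M\ge336L^2\theta$, this is coverage at scale $\varepsilon/2$. $\square$

*Proof of the upper bound in Theorem 3.1.* Whether a box is inspected does not depend on its current value. We may therefore generate the successive observations of each box from an independent i.i.d. array.

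There are at most $(n+1)^{1+\log_2T}$ profiles, and the algorithm uses at most $1+nL^2$ problems. Apply Theorem 6.2 to every combination, with $N=\max\{n+1,T\}$. By the choice of $L$, all the resulting empirical policies are accurate with probability at least $1-1/(2kT)$. This includes the profiles that the algorithm selects adaptively.

Call a history *good* if every policy computed so far is accurate and every completed phase has produced the required coverage. Step 2 gives coverage at scale $1/2$, since it leaves all counts equal to $M$. By Proposition 4.2, the history ever ceases to be good with probability at most $1/(kT)$. The regret after that point contributes at most $1$ in expectation.

While the history is good, the costs are as follows.

- Round 1 costs at most $k$.
- In step 2, accuracy gives a gap of at most $\theta/m+1$, and withholding the last unit costs at most $1$ more. The total is at most $\theta\log_2M+2M$.
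- There are at most $L$ phases, each with expected regret at most $3L^2M$.
- The final policy has coverage at a scale $\varepsilon<4/\sqrt T$, so its gap is at most $\kappa\varepsilon+T^{-1/2}\le2/\sqrt T$.

The sum is $O(L^3M)=O(L^{A+5}(k+\sqrt T))$. The algorithm performs polynomially many backward inductions, each using $O(nkT)$ arithmetic operations. $\square$

## 8 Conclusion and Future Direction

The repeated $k$-unit prophet inequality has minimax regret $\widetilde\Theta(\sqrt T+k)$, under prefix feedback and under full feedback. We have not optimized the logarithmic factor, and we do not know whether the coefficient of $\sqrt T$ must grow logarithmically with $k$. Although the additive $k$ in the regret is necessary, we have not shown that the term $k/\varepsilon$ in the sample bound is tight.

## A Proof of the Price Error Bound

This appendix proves Lemma 6.1. We first bound the error created within one block, and then follow it through earlier blocks.

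### A.1 Error within a block

Fix a block $B=(t,t']$ with count $m$, and condition on all later samples. Let $\bar p_i$ be the result of running the true recursion (4.1) backward from $\widehat p_{t'}$. We claim that, except with probability $N^{O(1)}e^{-L}$,
$$|\widehat p_i(c)-\bar p_i(c)|\le\delta_B:=11\sqrt{L/m}\qquad(t\le i\le t',\ 1\le c\le k).\tag{A.1}$$
This is trivial if $m<L$. Otherwise let $\alpha=\pm\sqrt{L/m}$. Define $b_{t'}=\widehat p_{t'}$, $b_i(0)=2$, and
$$e^{\alpha b_{i-1}(c)}=P_i\exp\big(\alpha\operatorname{med}(b_i(c),x,b_i(c-1))\big).$$

The map $\chi(x)=(e^{\alpha x}-1)/\alpha$ is increasing and is within $5|\alpha|$ of the identity on $[0,2]$. The vectors $\chi(b_i)$ obey the median recursion with values $\chi(X_i)$. The median is nonexpansive in the maximum norm, so $|\chi(b_i(c))-\bar p_i(c)|\le5|\alpha|$. Hence $|b_i(c)-\bar p_i(c)|\le10|\alpha|$.

Put $F(u,v)=\exp(\alpha mu-\alpha(m-1)v)$. Let $\widehat f_c$ and $f^b_c$ be the median functions at box $i$ formed from $\widehat p_i$ and $b_i$. Independence of the $m$ samples and Hölder's inequality give
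$$\mathbb E\big[F(\widehat p_{i-1}(c),b_{i-1}(c))\,\big|\,\widehat p_i\big]=\big(P_ie^{\alpha\widehat f_c}\big)^m\big(P_ie^{\alpha f_c^b}\big)^{1-m}\le P_iF(\widehat f_c,f_c^b).$$

For fixed $x$, the numbers $\widehat f_1(x),\dots,\widehat f_k(x)$ are the $k$ largest entries of $x,\widehat p_i(1),\dots,\widehat p_i(k)$, in decreasing order. The same holds for $b$. Since $\partial_u\partial_vF\le0$, pairing two lists in sorted order minimizes the sum of $F$, as one sees by swapping inversions. Thus
$$\sum_{c=1}^kF\big(\widehat f_c(x),f^b_c(x)\big)\le F(x,x)+\sum_{c=1}^kF\big(\widehat p_i(c),b_i(c)\big).$$
Iterating gives $\mathbb E\sum_cF(\widehat p_i(c),b_i(c))\le e^2(k+n)$. As $e^{\alpha m(u-v)}\le e^2F(u,v)$ for $v\in[0,2]$, Markov's inequality yields
$$\mathbb P\big(\alpha m(\widehat p_i(c)-b_i(c))>L\big)\le e^4(k+n)e^{-L}.$$
A union bound over $i$, $c$ and both signs of $\alpha$ proves (A.1). It holds for all blocks together with probability at least $1-e^{-L/2}$.

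### A.2 Propagation to earlier blocks

Let $\beta_i(c)$ be the value of the following control problem, started with $c$ units after step $i$. A policy earns $\delta_B$ for each block $B$ in which it inspects a box after step $i$, and it pays its losses $\sum_{j>i}\ell_j$. Thus $\beta_i(c)\ge0$ and $\beta_i(0)=0$. We show that (A.1) implies $|e_i(c)|\le\beta_i(c)$.

Suppose that a nonincreasing vector $\bar p$ satisfies $|\bar p-p_i|\le\beta$ coordinatewise. Let $\bar f=\operatorname{med}(\bar p(c),x,\bar p(c-1))$ and $f=f_i(c;x)$, where $c\ge1$. Then
$$|\bar f-f|\le\max\big\{\beta(c)-(x-p_i(c))^+,\ \beta(c-1)-(p_i(c)-x)^+\big\}.\tag{A.2}$$
The right side is nonnegative, and the two directions are checked as follows.

- To bound $\bar f-f$, use $\bar f\le\bar p(c-1)$ if $x>p_i(c-1)$, and $\bar f\le\max\{x,\bar p(c)\}$ otherwise.
- To bound $f-\bar f$, use $\bar f\ge\bar p(c)$ if $x\le p_i(c)$, and $\bar f\ge\min\{x,\bar p(c-1)\}$ otherwise.

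The expectation of the right side of (A.2) is the Bellman update of the control problem, without the block rewards. Suppose $|e_{t'}|\le\beta_{t'}$ at the end of a block $B=(t,t']$. Iterating (A.2) gives
$$|\bar p_i(c)-p_i(c)|\le\beta_i(c)-\delta_B\qquad(t\le i<t',\ 1\le c\le k).$$
Adding (A.1) gives $|e_i|\le\beta_i$ throughout the block. The gate changes neither $e$ nor $\beta$, so backward induction proves the claim.

The profile is nonincreasing, so the block rewards of a policy sum to at most $K/\sqrt{m_S}$, where $K=11L^{3/2}$. A continuation with expected loss $y$ has $\mathbb E[1/m_S]\le(\Gamma_i(c)+y)/\theta$. By Jensen's inequality,
$$\beta_i(c)\le\sup_{y\ge0}\Big\{K\sqrt{(\Gamma_i(c)+y)/\theta}-y\Big\}\le K\sqrt{\Gamma_i(c)/\theta}+\frac{K^2}{4\theta}.$$
Squaring proves Lemma 6.1. $\square$

## B Proof of the Lower Bound

Unspecified boxes have value zero.

For the term $k/4$, give the first $k$ boxes value $1/2$, and let the next $k$ boxes be either all $0$ or all $1$. In round 1, the learner accepts the same expected number $y$ of the first $k$ boxes on both instances. Its gaps are at least $(k-y)/2$ and $y/2$, respectively. One of these is at least $k/4$, and later rounds have nonnegative gaps.

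For the term $\sqrt T/32$, we pad the standard two-box construction (see Gatmiry et al., 2024). Take $k-1$ boxes of value $1$, then a box of value $1/2$, then a Bernoulli box with mean $1/2\pm\varepsilon$, where $\varepsilon=1/(8\sqrt T)$. Accepting the box of value $1/2$ costs at least $\varepsilon$ under the plus sign. Rejecting it costs at least $\varepsilon$ under the minus sign.

The two laws of all observations have Kullback–Leibler divergence at most $16\varepsilon^2T=1/4$. By Pinsker's inequality, the two error probabilities sum to at least $1/2$ in every round. One of the instances therefore has regret at least $\varepsilon T/4=\sqrt T/32$. $\square$
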